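# How Smooth Must the Errors Be? Necessary and Sufficient Conditions for Inference via Partial Gini Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The null limit of the partial Gini covariance test does not involve the error distribution, yet it has been derived only for errors with a smooth density. We determine which continuous error laws make this limit correct for all well-conditioned sub-Gaussian designs independent of the errors.

In fixed dimension, the limit is correct if and only if $\int_0^y|\varphi|^2$ is slowly varying, where $\varphi$ is the characteristic function of the error.

In high dimensions, we assume a sufficiently large penalty constant and a sufficiently sparse projection of the tested covariate on the others. For $0<\kappa<1/2$, the test tolerates nuisance sparsity $s\log(n\vee p)=O(n^\kappa)$ if and only if the error has a square-integrable density with $\|f(\cdot+t)-f\|_2^2=o(t^{\kappa/(1-\kappa)})$. After cross-fitting, the same criterion is exact for $0<\kappa<2/3$, and no error law tolerates $\kappa=2/3$. For every $\kappa<2/3$, a data-driven jitter makes the cross-fitted test asymptotically valid uniformly over all continuous error laws.

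## 1 Introduction

Rank tests appeal to analysts of heavy-tailed data because their null distributions do not depend on the error law. Once nuisance coefficients are estimated, residuals are ranked in place of errors, and this property can hold only approximately. Consider the model
$$Y=\beta^*X+\theta^{*\top}z+\varepsilon,\qquad x=(X,z^\top)^\top\in\mathbb R^p,$$
with $n$ independent observations, and the hypothesis $H_0:\beta^*=0$. Zhang, Yang, Wu and Wang (2024) test $H_0$ through the *partial Gini covariance*. They fit $\theta^*$ by the rank Lasso of Wang et al. (2020) and correlate the ranks of the residuals with the Lasso residuals of $X$ on $z$. Their statistic needs no density estimate, and its null limit is standard normal.

Their population results are stated under a continuity assumption alone. Their limit theorem, however, assumes a bounded density with a bounded derivative. This excludes the uniform and exponential laws, both of which appear in their efficiency table. It also excludes gamma and Weibull laws of small shape, which are common models for rainfall and insurance claims. This paper asks for which error laws the test is actually valid.

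The answer is an exact trade-off between the smoothness of the errors and the sparsity $s$ of $\theta^*$. Let $\varphi$ be the characteristic function of $\varepsilon$, and let $\mathcal E(y)=\int_0^y|\varphi(\xi)|^2d\xi$. Consider the condition
$$\frac{\mathcal E(2y)}{\mathcal E(y)}=1+o\big(y^{-\kappa/(1-\kappa)}\big),\qquad y\to\infty. \tag{E$_\kappa$}$$
Under the design and tuning conditions of Section 2, we prove the following.

- In fixed dimension, the normal limit holds for all designs if and only if (E$_0$) holds.
- For $0<\kappa<1/2$, it holds for all models with $s\log(n\vee p)=O(n^\kappa)$ if and only if (E$_\kappa$) holds.
- With cross-fitting, this equivalence extends to $\kappa<2/3$. At $\kappa=2/3$ every error law fails.
- For $\kappa<2/3$, jittering the cross-fitted residuals removes the condition altogether.

One explicit family of designs detects every failure, whatever the error law.

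Tests based on ranks of residuals go back to Hodges and Lehmann (1962). Their theory rests on the asymptotic linearity of rank statistics (Jurečková, 1969; Heiler and Willers, 1988). For Wilcoxon scores the slope is proportional to $\int f^2$; see Hettmansperger and McKean (2010). Recent work in growing dimension includes Fan, Ma and Wang (2020), Cai et al. (2025) and Tu et al. (2026). As far as we know, this literature gives only sufficient conditions, all phrased through a density, and our characterization is new even for a single nuisance covariate. The closest work in spirit is Knight (1998), who showed how the local behavior of the error distribution function determines the limit law of least absolute deviation estimators.

Section 2 studies the population drift of the partial Gini covariance and the rank Lasso, without assuming a density. Section 3 states the main results. Section 4 compares them with the existing theorem and works out examples. All proofs are in the Supplementary Material.

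## 2 Partial Gini Covariance without a Density

### 2.1 The Drift and the Energy Condition

We work under $H_0$ and impose two conditions.

**(C1)** The error is independent of $x$ and has a continuous distribution function $F$.

**(C2)** For a fixed $K\ge10$, we have $E\exp(v^\top x)\le\exp(K\|v\|^2/2)$ for all $v$, so that $Ex=0$. The eigenvalues of $\operatorname{cov}(x)$ are at least $1/K$.

Here $\|\cdot\|$ is the Euclidean norm. The dimension $p$, the vector $\theta^*$ and the law of $x$ may change with $n$. The law $F$ is fixed unless stated otherwise.

Let $\gamma$ be the population least squares coefficient of $X$ on $z$. Put $\eta=X-\gamma^\top z$ and $\sigma^2=E\eta^2/12$. By (C2), $\eta$ is uniformly sub-Gaussian and $\sigma$ is bounded away from zero. Write $\varepsilon_{ij}=\varepsilon_i-\varepsilon_j$ and $z_{ij}=z_i-z_j$, and define
$$H(t)=P(\varepsilon_{12}\le t)-\tfrac12,\qquad B(\delta)=E\{\eta_1H(\delta^\top z_{12})\}.$$
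The partial Gini covariance evaluated at the nuisance value $\theta^*+\delta$ equals $-B(\delta)$. We call $B$ the *drift*. Since $E(\eta_1z_{12})=0$, only the nonlinear part of $H$ contributes to it.

The characteristic function of $\varepsilon_{12}$ is $|\varphi|^2$, and its nonnegativity drives the whole analysis. For $r>0$, define
$$m(r)=r\int_0^\infty|\varphi|^2e^{-r^2\xi^2}d\xi,\qquad \Omega(r)=r^3\int_0^\infty\xi^2|\varphi|^2e^{-r^2\xi^2}d\xi,$$
$$\bar\Omega(r)=\int_0^\infty\min(r^3\xi^2,\xi^{-1})\,|\varphi|^2d\xi,$$
and set all three to zero at $r=0$. Constants $c,C>0$ never depend on $n$ or $F$. The first lemma is a concentration inequality of the type due to Esseen (1968).

**Lemma 1.** *Under (C1), $m$ is continuous and strictly increasing on $[0,\infty)$, and $m(r)/r$ is decreasing. Moreover $m(r)\ge r\mathcal E(1/r)/e$ and $\Omega\le m/2$. For all real $a,t$ and all $r>0$,*
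$$H(r)\ge c\,m(r),\qquad |H(a+t)-H(a)|\le C(1+|t|/r)\,m(r).$$

For a unit vector $u$, define the *sine design* by
$$z\sim\mathcal N(0,I_{p-1}),\qquad X=e^{1/2}\sin(u^\top z)-u^\top z .$$
Here $\gamma=0$ and $\operatorname{var}(X)=\sinh(1)-1>1/10$. The map $z\mapsto x$ is $3$-Lipschitz, so (C2) holds by Gaussian concentration.

**Lemma 2.** *Under (C1) and (C2), $|B(\delta)|\le C\bar\Omega(\|\delta\|)$. In the sine design, with $d=u^\top\delta$,*
$$B(\delta)=\frac1\pi\int_0^\infty|\varphi(\xi)|^2e^{-\|\delta\|^2\xi^2}\,\frac{\sinh(d\xi)-d\xi}{\xi}\,d\xi. \tag{1}$$
*In particular, in that design $B(\delta)$ has the sign of $d$, and $|B(\delta)|\ge(|d|/\|\delta\|)^3\,\Omega(\|\delta\|)/(6\pi)$ for $\delta\ne0$.*

The integrand in (1) has constant sign, so roughness at different frequencies cannot cancel. The next lemma links the two bounds on $B$ to (E$_\kappa$).

**Lemma 3.** *Assume (C1). Let $0\le\kappa<1$ and $b=\kappa/(1-\kappa)$.*

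*(i) If $\kappa<2/3$ and (E$_\kappa$) holds, then $\bar\Omega(r)=o\{m(r)^{1+b}\}$ as $r\to0$.*

*(ii) Suppose a positive sequence $\rho_n\to0$ satisfies $m(\rho_{n-1})=O\{m(\rho_n)\}$ and $\Omega(\rho_n)=o\{m(\rho_n)^{1+b}\}$. Then $\kappa<2/3$ and (E$_\kappa$) holds.*

*(iii) Condition (E$_0$) holds if and only if $H$ is regularly varying at zero with index one.*

*(iv) For $0<\kappa<2/3$, condition (E$_\kappa$) holds if and only if $F$ has a density $f\in L^2$ with $\|f(\cdot+t)-f\|_2^2=o(t^b)$ as $t\downarrow0$. If it holds with $\kappa>1/4$, then $f\in L^3$.*

### 2.2 Estimation in High Dimensions

Let $\mathbb U_n$ denote the average over ordered pairs $i\ne j$. Following Zhang et al. (2024), take
$$\hat\theta\in\arg\min_\theta\ \mathbb U_n|Y_i-Y_j-\theta^\top z_{ij}|+\lambda\|\theta\|_1,$$
$$\hat\gamma\in\arg\min_{\gamma'}\ \frac1{2n}\sum_i(X_i-\gamma'^\top z_i)^2+\lambda\|\gamma'\|_1 .$$
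Put $\hat\delta=\hat\theta-\theta^*$, $\hat\varepsilon_i=Y_i-\hat\theta^\top z_i$, $\hat\eta_i=X_i-\hat\gamma^\top z_i$ and $\hat\sigma^2=(12n)^{-1}\sum_i\hat\eta_i^2$. The test statistic is
$$T_n=\frac{n^{1/2}\,\widehat{\mathrm{pGcov}}}{\hat\sigma},\qquad \widehat{\mathrm{pGcov}}=\frac1{n^2}\sum_{i,j}\hat\eta_i\{1(\hat\varepsilon_i\ge\hat\varepsilon_j)-\tfrac12\}.$$

We also consider the cross-fitted statistic $T_n^{\rm cf}$, in the sense of Chernozhukov et al. (2018). Split the sample into two equal halves. Compute $\widehat{\mathrm{pGcov}}$ within each half, using $(\hat\theta,\hat\gamma)$ from the other half, and average the two values. Standardize as above, using the out-of-sample residuals $\hat\eta_i$.

By the *fixed-dimensional setting* we mean that $p$ and the law of $x$ are fixed and $\lambda=0$. Otherwise, put
$$L=\log(n\vee p),\qquad s=\|\theta^*\|_0\vee1,\qquad s_X=\|\gamma\|_0\vee1,\qquad e_n=(sL/n)^{1/2},$$
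and use the following conditions.

**(C3)** $\lambda=A(L/n)^{1/2}$ for a constant $A\ge A_0(K)$, where $A_0(K)$ is sufficiently large.

**(C4)** $s_XL=o(n^{1/2})$.

**(C4′)** $s_XsL^2=o(n)$.

Condition (C4) is used for $T_n$, and (C4′) for the cross-fitted statistics. Constants may depend on $K$ and $A$. Under (C2), (C3) and either of these two conditions, standard Lasso theory (Bickel, Ritov and Tsybakov, 2009; Rudelson and Zhou, 2013) gives
$$\|\hat\gamma-\gamma\|_1=O_p(s_X\lambda),\qquad\|\hat\gamma-\gamma\|=O_p(s_X^{1/2}\lambda),\qquad\hat\sigma/\sigma\to_p1. \tag{2}$$

For the rank Lasso, the natural measure of error is $m(\|\hat\delta\|)$.

**Lemma 4.** *Assume (C1)–(C3).*

*(i) With probability tending to one, uniformly in $F$, we have $\|\hat\delta\|_0\le Cs$ and $m(\|\hat\delta\|)\le Ce_n$.*

*(ii) Suppose $\theta^*$ has $s$ entries equal to one and the rest zero, the design is the sine design with $u=\theta^*/\sqrt s$, and $e_n\to0$. Then, with probability tending to one,*
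$$m(\|\hat\delta\|)\ge ce_n\qquad\text{and}\qquad -B(\hat\delta)\ge c\,\Omega(\|\hat\delta\|).$$

We call the model in part (ii) the *sine model*.

## 3 Validity of the Inference Procedures

### 3.1 An Expansion of the Test Statistic

Let $N_n=(n^{1/2}\sigma)^{-1}\sum_i\eta_i\{F(\varepsilon_i)-\frac12\}$. Its law does not depend on $F$, and it converges to $\mathcal N(0,1)$ by Lyapunov's theorem.

**Theorem 1.** *Assume $H_0$, (C1) and (C2). Then*
$$(\hat\sigma/\sigma)\,T_n=N_n-n^{1/2}B(\hat\delta)/\sigma+o_p(1) \tag{3}$$
*in each of the following cases:*

*(i) the fixed-dimensional setting;*

*(ii) (C3) and (C4) hold, and $sL=o(n^{1/3})$;*

*(iii) (C3) and (C4) hold, $F$ has a density in $L^3$, and $sL=o\{(n/\log n)^{1/2}\}$.*

*Under (C3) and (C4′), the expansion holds for $T_n^{\rm cf}$, with $B(\hat\delta)$ replaced by its average over the two halves.*

*Remark.* If $E(X\mid z)$ is linear, then $B\equiv0$. In that case continuity of $F$ suffices in cases (i) and (ii), and for $T_n^{\rm cf}$. Simulations with jointly Gaussian covariates therefore cannot reveal the drift.

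### 3.2 Necessary and Sufficient Conditions

**Theorem 2.** *Assume $H_0$ and (C1). In the fixed-dimensional setting, the following are equivalent.*

*(a) $T_n\to_d\mathcal N(0,1)$ for every design satisfying (C2).*

*(b) For some $\alpha\in(0,1)$, the sine design with $p=2$ satisfies $\limsup_nP\{|T_n|>\Phi^{-1}(1-\alpha/2)\}\le\alpha$.*

*(c) Condition (E$_0$) holds.*

Thus $\int f^2<\infty$ is sufficient but not necessary. When (E$_0$) fails, the test over-rejects in the sine design at every level, along a subsequence.

**Theorem 3.** *Assume $H_0$, (C1) and (C3).*

*(i) Let $0<\kappa<1/2$. Then $T_n\to_d\mathcal N(0,1)$ for every sequence of models satisfying (C2), (C4) and $sL=O(n^\kappa)$ if and only if (E$_\kappa$) holds.*

*(ii) Let $0<\kappa<1$. Then $T_n^{\rm cf}\to_d\mathcal N(0,1)$ for every sequence of models satisfying (C2), (C4′) and $sL=O(n^\kappa)$ if and only if $\kappa<2/3$ and (E$_\kappa$) holds.*

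*If the criterion in either part fails, then some admissible sequence of sine models with $p=n$ satisfies $\limsup_nP(T>t)>1-\Phi(t)$ for every real $t$. Here $T$ is the statistic in that part.*

By Lemma 3(iv), smoothness of order $\nu\in(0,1)$, in the sense that $\|f(\cdot+t)-f\|_2=o(t^\nu)$, corresponds to the sparsity exponent $\kappa=2\nu/(2\nu+1)$.

The ceiling $2/3$ has a simple source. The function $H$ is odd even when the errors are skewed, so the drift has no quadratic term. This is second-order orthogonality in $\theta$, a notion studied by Mackey, Syrgkanis and Zadik (2018). By (1), the cubic term never vanishes in the sine design. We do not characterize the validity of $T_n$ without cross-fitting when $\kappa\ge1/2$.

### 3.3 A Test for All Continuous Error Laws

Adding noise to smooth a distribution is a familiar device (Machado and Santos Silva, 2005), and it is related to the convoluted rank loss of Zhou, Wang and Zou (2024). The difficulty here is to choose a noise scale that suits every $F$.

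On each training half, let $\hat\rho$ be the empirical $(1/\log n)$-quantile of the differences $|\hat\varepsilon_i-\hat\varepsilon_j|$, $i\ne j$. On the other half, rank $\hat\varepsilon_i+\hat\rho W_i$ in place of $\hat\varepsilon_i$, where the $W_i$ are independent standard normal variables. Call the resulting cross-fitted statistic $T_n^{\rm jit}$.

**Theorem 4.** *Assume $H_0$, (C1)–(C3), (C4′) and $sL=o\{n^{2/3}(\log n)^{-4/3}\}$. Then $T_n^{\rm jit}=N_n+o_p(1)$, uniformly over all continuous $F$.*

*Remark.* If $F$ is fixed and has finite Fisher information, the alternatives $\beta^*=n^{-1/2}\beta_0$ are contiguous to the null. The equivalence with $N_n$ then persists under them, so jittering costs no local power.

## 4 Comparison with Existing Results

Zhang et al. (2024) assume that $f$ and $f'$ are bounded and that $s\log(p)L^{1/2}=o(n^{1/2})$. For bounded sparsity this requires $\log p=o(n^{1/3})$. With the penalty constant in (C3), both the smoothness and the dimension requirements can be relaxed.

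**Corollary 1.** *Assume $H_0$ and (C1)–(C4). If $F$ has a density of bounded variation and $sL=o\{(n/\log n)^{1/2}\}$, then $T_n\to_d\mathcal N(0,1)$.*

This covers uniform and exponential errors. For rougher densities there is a sharp transition.

**Corollary 2.** *Assume $H_0$ and (C1)–(C3), and suppose $|\varphi(\xi)|\asymp\xi^{-a}$ as $\xi\to\infty$, where $0<a<3/2$. Put*
$$q_n=\begin{cases}1,&a<1/2,\\ \log^2n,&a=1/2,\\ n^{1-1/(2a)},&a>1/2.\end{cases}$$
*Consider $T_n$ in case (ii) or (iii) of Theorem 1, or $T_n^{\rm cf}$ under (C4′). If $sL/q_n\to0$, the statistic is asymptotically standard normal. If $sL/q_n\to\infty$, the type I error in the sine model tends to one at every level.*

The assumption on $\varphi$ holds for the gamma law of shape $a$, for which $|\varphi|^2=(1+\xi^2)^{-a}$. With shape $a<1/2$, the test fails even for one nuisance covariate, by Theorem 2.

The $\chi^2_1$ law, with $a=1/2$, is the borderline case. In the sine design with $p=2$, formula (1) gives $|B(\delta)|\asymp|\delta|$. So Neyman orthogonality, which Lemma 1 of Zhang et al. (2024) states under continuity alone, fails for this law. The test is nevertheless valid in fixed dimension, because $\hat\theta$ converges faster than $n^{-1/2}$. In high dimensions, its threshold is $sL\asymp\log^2n$.

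## Supplementary Material

Throughout, $J(r)=m(r)/r$ and $\Delta(y)=\mathcal E(2y)-\mathcal E(y)$. Lévy's inversion formula gives
$$H(t)=\lim_{y\to\infty}\frac1\pi\int_0^y|\varphi(\xi)|^2\,\frac{\sin t\xi}{\xi}\,d\xi. \tag{S1}$$
The partial integrals are bounded uniformly in $t$ and $y$, so expectations may be taken inside the limit.

### S.1 Proof of Lemma 1

The Gaussian Fourier transform gives
$$\frac{\sqrt\pi}2\,E\,e^{-(\varepsilon_{12}-a)^2/(4r^2)}=r\int_0^\infty\cos(a\xi)\,|\varphi|^2e^{-r^2\xi^2}d\xi\le m(r),$$
with equality at $a=0$. Since $P(\varepsilon_{12}=0)=0$, the function $m$ is continuous and strictly increasing on $[0,\infty)$.

The monotonicity of $J$ and the bound $m(r)\ge r\mathcal E(1/r)/e$ follow from the definition. Differentiation gives $rm'=m-2\Omega$, so $\Omega\le m/2$.

The display also shows that
$$P(|\varepsilon_{12}-a|\le|t|)\le Cm(|t|)\le C\max(1,|t|/r)\,m(r).$$

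Finally, put $p_k=P\{kr\le\varepsilon<(k+1)r\}$. Then
$$m(r)\le\sum_{k,l}p_kp_l\,e^{-(|k-l|-1)_+^2/4}\le C\sum_kp_k^2\le 2CH(r).\qquad\square$$

### S.2 Proof of Lemma 2

Split (S1) at $\xi=1/r$ and use $|\sin y-y|\le|y|^3/6$. This gives
$$|H(t)-t\,\mathcal E(1/r)/\pi|\le(1+|t/r|^3)\,\bar\Omega(r). \tag{S2}$$
Take $r=\|\delta\|$ and $t=\delta^\top z_{12}$. The upper bound follows from $E(\eta_1z_{12})=0$ and (C2).

In the sine design,
$$E\{\sin(u^\top z)\sin(\xi\delta^\top z)\}=e^{-1/2-\xi^2\|\delta\|^2/2}\sinh(d\xi),$$
$$E\{z\sin(\xi\delta^\top z)\}=\xi\delta\,e^{-\xi^2\|\delta\|^2/2}.$$
Therefore
$$E\{\eta_1\sin(\xi\delta^\top z_{12})\}=e^{-\xi^2\|\delta\|^2}\{\sinh(d\xi)-d\xi\},$$
and (S1) gives (1). The lower bound uses $\sinh y-y\ge y^3/6$ for $y\ge0$. $\square$

### S.3 Proof of Lemma 3

*Part (i).* A dyadic decomposition gives
$$\bar\Omega(r)\le4r\sum_{j\in\mathbb Z}\min(4^j,2^{-j})\,\Delta(2^j/r).$$

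Suppose $0<b<2$. By (E$_\kappa$), the product $\prod_{j\ge0}\mathcal E(2^{j+1})/\mathcal E(2^j)$ converges. Hence $\mathcal E(\infty)<\infty$, and $y^b\Delta(y)$ is bounded on $(0,\infty)$ and tends to zero at infinity. Dominated convergence gives $\bar\Omega(r)=o(r^{1+b})$.

Suppose $b=0$. Each ratio $\Delta(2^j/r)/\mathcal E(1/r)$ tends to zero. For small $r$, it is at most $\max\{1,2^{(j+1)/2}\}$ for all $j$. Hence $\bar\Omega(r)=o\{r\mathcal E(1/r)\}$.

In both cases the bound $m(r)\ge r\mathcal E(1/r)/e$ completes the proof.

*Part (ii).* For $t\ge1$, the definitions give
$$\Omega(t\rho)\le t^3\Omega(\rho),\qquad m(t\rho)\ge t\,m(\rho)-t^3\Omega(\rho).$$
Choose $R\ge2$ with $m(\rho_{n-1})\le(R/2)\,m(\rho_n)$. For large $n$, the second inequality gives $m(R\rho_n)>m(\rho_{n-1})$, so $\rho_{n-1}<R\rho_n$.

Every small $r$ therefore lies in an interval $[\rho_n,R\rho_n]$, with $n\to\infty$ as $r\to0$. The first inequality now yields
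$$\Omega(r)=o\{m(r)^{1+b}\}. \tag{S3}$$

We have $\Delta(1/r)\le e^4\Omega(r)/r$ and $J(r)\le\mathcal E(1/r)+\Omega(r)/r$. By (S3), the second bound gives $J(r)\le\{1+o(1)\}\mathcal E(1/r)$. Hence
$$\Delta(1/r)/\mathcal E(1/r)=o\{m(r)^b\}.$$
For $b=0$ this is (E$_0$).

For $b>0$, note that $-rJ'/J=2\Omega/m=o(m^b)$. This quantity tends to zero, so $m(r)\le r^{1/2}$ for small $r$. Then $J'/J$ is integrable at zero, so $J$ is bounded and $m(r)=O(r)$. This proves (E$_\kappa$).

Finally, $\Omega(r)/r^3$ is positive and increases as $r\downarrow0$. Together with (S3) and $m(r)=O(r)$, this forces $b<2$.

*Part (iii).* Under (E$_0$), (S2) and the proof of part (i) give $H(tr)\sim tr\,\mathcal E(1/r)/\pi$ for each $t>0$. So $H$ is regularly varying with index one.

Conversely, suppose $H(tr)/H(r)\to t$ for each $t>0$. In the sine design with $p=2$, Lemma 1 and dominated convergence give $B(r)/H(r)\to E(\eta_1z_{12})=0$. By Lemma 2, $\Omega=o(m)$. Now apply part (ii) with $\rho_n=1/n$.

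*Part (iv).* For $b>0$, condition (E$_\kappa$) says exactly that $\varphi\in L^2$ and $\Delta(y)=o(y^{-b})$. Plancherel's identity gives
$$\|f(\cdot+t)-f\|_2^2=\frac4\pi\int_0^\infty\sin^2(t\xi/2)\,|\varphi|^2d\xi.$$
This lies between $c\,\Delta(1/t)$ and $C\sum_j\min(4^j,1)\Delta(2^j/t)$, which proves the equivalence for $0<b<2$.

Hölder's inequality gives $\int_y^{2y}|\varphi|^{3/2}\le y^{1/4}\Delta(y)^{3/4}$. If $\kappa>1/4$, then $b>1/3$, and this bound is summable over dyadic $y\ge1$. The Hausdorff–Young inequality then gives $f\in L^3$. $\square$

### S.4 Proof of Lemma 4

Define
$$g_n(\delta)=\mathbb U_n\{z_{ij}\operatorname{sign}(\delta^\top z_{ij}-\varepsilon_{ij})\},\qquad g(\delta)=Eg_n(\delta)=2E\{z_{12}H(\delta^\top z_{12})\}.$$
The vector $g_n(\delta)$ is a subgradient of the unpenalized loss, and $g$ is continuous.

The Paley–Zygmund inequality gives $P(|v^\top z_{12}|\ge c)\ge c$ for unit vectors $v$. Together with Lemma 1, this yields
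$$\|g(\delta)\|\le C_1m(\|\delta\|),\qquad\delta^\top g(\delta)\ge c_1\|\delta\|\,m(\|\delta\|). \tag{S4}$$
The constants $c_1$ and $C_1$, and $C_0$ below, depend only on $K$.

*Step 1: a uniform bound.* Fix a set $\mathcal M$ of $k$ coordinates and a unit vector $v$ supported on it. Let $Z$ be the supremum of $|v^\top(g_n-g)(\delta)|$ over $\delta$ supported on $\mathcal M$. We claim that
$$Ee^{tZ}\le2(n+1)^ke^{Ct^2/n},\qquad t>0.$$

Write the U-statistic as an average of means over $\lfloor n/2\rfloor$ independent pairs (Hoeffding, 1963), apply Jensen's inequality, and symmetrize. Any $N$ affine functions on $\mathbb R^k$ have at most $(2N+1)^k$ sign patterns. Therefore
$$Ee^{tZ}\le2(n+1)^k\big[E\exp\{Ct^2(v^\top z_{12})^2/n^2\}\big]^{\lfloor n/2\rfloor}.$$
This proves the claim for $t\le cn$. For $t>cn$, it follows from $Z\le C+2n^{-1}\sum_i|v^\top z_i|$ and (C2).

Now take a union bound over $k$, over $\mathcal M$, and over a $1/2$-net of at most $5^k$ vectors $v$. With probability tending to one,
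$$\|(g_n-g)(\delta)_{\mathcal M}\|\le C_0(|\mathcal M|L/n)^{1/2}\quad\text{for all }\mathcal M\text{ and all }\delta\text{ supported on }\mathcal M. \tag{S5}$$
The same argument, with one extra parameter $t$, gives the same bound for the deviation of $\mathbb U_n1(\varepsilon_{ij}-\delta^\top z_{ij}\le t)$ from its mean, uniformly in $t$.

*Step 2: part (i).* We bound the support through the optimality conditions, an idea taken from Belloni and Chernozhukov (2011). Let $\mathcal M$ be the union of the supports of $\theta^*$ and $\hat\theta$. Put $k=|\mathcal M|$, $\mu=m(\|\hat\delta\|)$ and $a=C_0/A$.

The loss restricted to $\mathbb R^{\mathcal M}$ has a subgradient $\hat g$ at the solution with $-\hat g/\lambda\in\partial\|\hat\theta\|_1$. Every subgradient of a finite convex function lies in the convex hull of limits of nearby gradients. So (S5) gives
$$\|\hat g-g(\hat\delta)_{\mathcal M}\|\le a\lambda\sqrt k.$$

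The form of $\hat g$ gives $\|\hat g\|\ge\lambda\|\hat\theta\|_0^{1/2}\ge\lambda(\sqrt k-\sqrt s)$ and $\hat\delta^\top\hat g\le\lambda\sqrt s\,\|\hat\delta\|$. With (S4), we obtain
$$\lambda\sqrt k\le\lambda\sqrt s+C_1\mu+a\lambda\sqrt k,\qquad c_1\mu\le\lambda\sqrt s+a\lambda\sqrt k.$$
Put $C_2=1+C_1/c_1$ and take $A_0\ge4C_0C_2$. Then
$$\sqrt k\le2C_2\sqrt s,\qquad a\sqrt k\le\sqrt s/2,\qquad \mu\le2\lambda\sqrt s/c_1.$$

*Step 3: part (ii).* For standard normal $z$, (S1) gives
$$g(\delta)=\frac4\pi\,m(\|\delta\|)\,\frac{\delta}{\|\delta\|}. \tag{S6}$$
By part (i), $\|\hat\delta\|<1$ with probability tending to one. On that event $\hat\theta$ is positive on the support of $\theta^*$, so $u^\top\hat g=-\lambda\sqrt s$. Step 2 then gives
$$-\frac4\pi\,\mu\,\frac{u^\top\hat\delta}{\|\hat\delta\|}\ge\frac{\lambda\sqrt s}2.$$
Hence $\mu\ge ce_n$. Using the upper bound on $\mu$, we also get $-u^\top\hat\delta\ge c\|\hat\delta\|$. Lemma 2 completes the proof. $\square$

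### S.5 Proof of Theorem 1

We first treat cases (ii) and (iii). By Lemma 4, with probability tending to one, $\hat\delta$ lies in
$$\mathcal D=\{\delta:\|\delta\|_0\le k,\ m(\|\delta\|)\le Ce_n\},\qquad k=\lceil Cs\rceil.$$
For scalar or vector weights $w_i$, put
$$V(w)=n^{-2}\sum_{i,j}w_i\{1(\hat\varepsilon_i\ge\hat\varepsilon_j)-\tfrac12\}.$$
Then $\widehat{\mathrm{pGcov}}=V(\eta)-(\hat\gamma-\gamma)^\top V(z)$.

*Step 1: the effect of $\hat\gamma$.* Suppose the graph of tied residuals contained a forest with $k+1$ edges. The corresponding vectors $z_{ij}$, restricted to the support of $\hat\delta$, would be linearly dependent. The errors would then satisfy one of finitely many nontrivial linear relations determined by the design. By (C1), this has probability zero.

So there are at most $k(k+1)=o(n)$ tied ordered pairs $i\ne j$. Apart from these pairs and the diagonal, $V(z)$ equals $-(n-1)/(4n)$ times any subgradient of the loss at $\hat\theta$. One such subgradient has supremum norm at most $\lambda$.

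Since $\max_i\|z_i\|_\infty=O_p(L^{1/2})$, we get $\|V(z)\|_\infty\le\lambda+O_p(L^{1/2}/n)$. By (2) and (C4),
$$n^{1/2}(\hat\gamma-\gamma)^\top V(z)=O_p(s_XL/n^{1/2})=o_p(1).$$

*Step 2: reduction to a U-process.* Let $F_n$ be the empirical distribution function of the errors. Define the kernel
$$h_\delta=\eta_1\{1(\varepsilon_{12}\ge\delta^\top z_{12})-1(\varepsilon_{12}\ge0)\},$$
whose mean is $-B(\delta)$. Then
$$V(\eta)=n^{-1}\sum_i\eta_i\{F_n(\varepsilon_i)-\tfrac12\}+(1-n^{-1})\,\mathbb U_nh_{\hat\delta}.$$
Conditioning on the errors shows that replacing $F_n$ by $F$ changes this by $O_p(1/n)$. It remains to prove that
$$\sup_{\delta\in\mathcal D}n^{1/2}|\mathbb U_nh_\delta-Eh_\delta|=o_p(1).$$
We use the Hoeffding decomposition.

*Step 3: the linear terms.* Let $Q(t)=E\{F(\varepsilon+t)-F(\varepsilon)\}^2$. By Jensen's inequality, the conditional expectations of $h_\delta$ given either observation have second moments at most
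$$E\big[\eta_1^2\{Q(\delta^\top z_{12})+Q(-\delta^\top z_{12})\}\big].$$
We always have $Q(t)\le|H(t)|$. By Lemma 1, these moments are $O(e_n)$ on $\mathcal D$.

In case (iii), Hölder's inequality gives $Q(t)\le t^2\|f\|_3^3$. Also $\|\delta\|=O(e_n)$ on $\mathcal D$, because $m(r)\ge rm(1)$ for $r\le1$. The moments are then $O(e_n^2)$.

We use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), which states the following. Suppose a class has envelope $G$, uniform $L^2$ covering numbers at most $(A'/t)^v$ at relative radius $t$, and second moments at most $\varsigma^2\le EG^2$. Then the expected supremum of its empirical process is at most
$$C\big\{\varsigma(v\ell)^{1/2}+n^{-1/2}v\ell\,\|\max_iG_i\|_2\big\},\qquad\ell=\log(A'\|G\|_2/\varsigma). \tag{S7}$$

The kernels $h_\delta$ form a union of at most $p^k$ VC-subgraph classes of index $O(k)$, with envelope $|\eta_1|$. So we may take $v=Ck$ and $A'=Cp$. By Jensen's inequality, the two classes of conditional expectations inherit these covering bounds, with envelopes $|\eta|$ and $(E\eta^2)^{1/2}$.

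The bound (S7) is therefore of order
$$\varsigma(sL)^{1/2}+sL(\log n/n)^{1/2},$$
with $\varsigma^2\asymp e_n$ in case (ii) and $\varsigma\asymp e_n$ in case (iii). It tends to zero in both cases.

*Step 4: the degenerate term.* By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), the second observation in each pair may be drawn from an independent copy of the sample, at the cost of a universal factor in the expected supremum. Symmetrizing each sample then bounds the scaled degenerate term in expectation by
$$Cn^{-3/2}\,E\sup_{\delta\in\mathcal D}\Big|\sum_{i\ne j}\tau_i\tau_j'\,h_\delta(i,j')\Big|.$$
Here $\tau_i,\tau'_j$ are independent random signs, and $j'$ indexes the copy.

Given the data, there are at most $p^k(2n^2+1)^k\le e^{CkL}$ distinct arrays $\{h_\delta(i,j')\}$. By hypercontractivity, each sum has $L^q$ norm at most $q(n\sum_i\eta_i^2)^{1/2}$ for $q\ge2$. Taking $q=CkL$ bounds the display by $CkL/n^{1/2}\to0$. This proves cases (ii) and (iii).

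*Step 5: fixed dimension.* With $p$ fixed, Step 4 gives $O(n^{-1/2}\log n)$ uniformly over all $\delta$. For fixed small $\varsigma$, the bound (S7) is $O\{\varsigma\log^{1/2}(1/\varsigma)\}+o(1)$. Taken over all $\delta$, it is $O(1)$. The same arguments apply to each coordinate of $g_n$.

Hence $n^{1/2}(g_n-g)$ and $n^{1/2}(\mathbb U_nh_\delta-Eh_\delta)$ are uniformly bounded in probability and stochastically equicontinuous at $\delta=0$.

Zero is a subgradient at $\hat\delta$. The convex hull argument of S.4 therefore gives $g(\hat\delta)=O_p(n^{-1/2})$. By (S4), $\hat\delta\to_p0$, and applying the argument again gives
$$m(\|\hat\delta\|)=O_p(n^{-1/2}),\qquad g(\hat\delta)=-g_n(0)+o_p(n^{-1/2}). \tag{S8}$$
Steps 1 and 2, with $\lambda=0$ and $\hat\gamma-\gamma=O_p(n^{-1/2})$, now prove case (i).

*Step 6: cross-fitting.* For later use we allow a jitter scale $\rho\ge0$ determined by the training half, with $m(\rho)\to_p0$. We also allow $F$ to depend on $n$. Condition on the training half.

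Up to $O_p(1/n)$, the statistic on the other half is the U-statistic with kernel
$$\hat q=\hat\eta_1\{1(\varepsilon_{12}+\rho W_{12}\ge\hat\delta^\top z_{12})-\tfrac12\},\qquad W_{12}=W_1-W_2.$$
Compare it with $q_0=\eta_1\{1(\varepsilon_{12}\ge0)-\frac12\}$. By Lemmas 1 and 4 and by (2),
$$E(\hat q-q_0)^2\le C\{\|\hat\gamma-\gamma\|^2+m(\|\hat\delta\|)+m(\rho)\}=o_p(1).$$
A U-statistic has variance at most $C/n$ times the second moment of its kernel. So the two centered U-statistics differ by $o_p(n^{-1/2})$.

The mean of $\hat q$ is $-E\{\hat\eta_1H_\rho(\hat\delta^\top z_{12})\}$, where $H_\rho(t)=EH(t-\rho W_{12})$ and $H_\rho(0)=0$. By Lemma 1, replacing $\hat\eta_1$ by $\eta_1$ changes this mean by at most
$$C\|\hat\gamma-\gamma\|\,m(\|\hat\delta\|)=O_p\{(s_Xs)^{1/2}L/n\}=o_p(n^{-1/2}).$$
Averaging the two halves gives (3), with $H_\rho$ in place of $H$ in the drift. The choice $\rho=0$ proves the claim for $T_n^{\rm cf}$. $\square$

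### S.6 Proof of Theorem 2

Under (c), Lemmas 2 and 3(i) and (S8) give $n^{1/2}B(\hat\delta)=o_p(1)$. So (c) implies (a), and (a) clearly implies (b).

Suppose (c) fails, and take the sine design with $p=2$ and $u=1$. Write $B(\delta)=\frac12E\{(\eta_1-\eta_2)H(\delta z_{12})\}$. Since $|\eta_1-\eta_2|\le3|z_{12}|$ and $H$ is monotone,
$$|B(\delta)-B(\delta')|\le|g(\delta)-g(\delta')|.$$
Hence $n^{1/2}B(\delta)=\Psi_n\{n^{1/2}g(\delta)\}$ for some $1$-Lipschitz functions $\Psi_n$ on $\mathbb R$ with $\Psi_n(0)=0$.

Using (S6), define $\rho_n$ by $g(\rho_n)=n^{-1/2}$. By Lemma 3(ii), $n^{1/2}\Omega(\rho_n)\not\to0$. By Lemma 2, $\Psi_n(1)\not\to0$. The Arzelà–Ascoli theorem gives a subsequence along which $\Psi_n$ converges locally uniformly to a continuous function $\Psi\not\equiv0$.

By (S8) and the Hoeffding projection,
$$n^{1/2}g(\hat\delta)=4n^{-1/2}\sum_iz_i\{F(\varepsilon_i)-\tfrac12\}+o_p(1).$$
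Since $E(\eta z)=0$, the pair $(N_n,n^{1/2}g(\hat\delta))$ converges to a pair $(N,N')$ of independent nondegenerate normal variables. Along the subsequence,
$$T_n\to_dN-\Psi(N')/\sigma.$$
Every nonzero shift strictly increases $P(|N|>t)$ for $t>0$, and $\Psi(N')\ne0$ with positive probability. So (b) fails. $\square$

### S.7 Proof of Theorem 3

*Sufficiency.* Theorem 1 applies. For $T_n$, use case (ii) when $\kappa<1/3$, and case (iii) with Lemma 3(iv) when $1/3\le\kappa<1/2$. Lemmas 2, 3(i) and 4(i) give
$$n^{1/2}B(\hat\delta)=o_p(n^{1/2}e_n^{1+b})=o_p(1),$$
because $e_n=O(n^{-(1-\kappa)/2})$ and $(1-\kappa)(1+b)=1$.

*Necessity.* Suppose the criterion fails. In part (i), if $\kappa\ge1/3$ and $F$ has no density in $L^3$, then (E$_{3/10}$) also fails by Lemma 3(iv). In that case replace $\kappa$ by $3/10$.

Take the sine model with $p=n$ and $s=\lceil n^\kappa/\log n\rceil$. It satisfies (C4) and (C4′), and Theorem 1 applies. Let $\rho_n$ minimize $\Omega$ over $\{r:ce_n\le m(r)\le Ce_n\}$, with the constants of Lemma 4. By that lemma, applied to each half in the cross-fitted case,
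$$(\hat\sigma/\sigma)\,T\ge N_n+c\,n^{1/2}\Omega(\rho_n)+o_p(1). \tag{S9}$$

Here $m(\rho_{n-1})\asymp m(\rho_n)$ and $m(\rho_n)^{1+b}\asymp n^{-1/2}$. If $n^{1/2}\Omega(\rho_n)\to0$, Lemma 3(ii) would give the criterion. So this sequence is bounded away from zero along a subsequence, and (S9) proves the claim. $\square$

### S.8 Proof of Theorem 4

Let $F$ depend arbitrarily on $n$. Let $\hat G$ be the empirical distribution function of the absolute residual differences on a training half. By the statement after (S5) and Lemmas 1 and 4(i),
$$\sup_{t\ge0}|\hat G(t)-2H(t)|\le Ce_n=o(1/\log n)$$
with probability tending to one. Since $H$ is continuous, it follows that $m(\hat\rho)\asymp H(\hat\rho)\asymp1/\log n$. In particular $\|\hat\delta\|\le\hat\rho$, and Step 6 of S.5 applies.

Formula (S1) holds for $H_\rho$ with $|\varphi|^2$ replaced by $|\varphi|^2e^{-\rho^2\xi^2}$. Therefore
$$|H_\rho(t)-tH_\rho'(0)|\le|t/\rho|^3\,\Omega(\rho)\le|t/\rho|^3\,m(\rho).$$
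The linear term does not contribute to the drift. Since $m(r)/r$ is decreasing, $\|\hat\delta\|/\hat\rho\le m(\|\hat\delta\|)/m(\hat\rho)$. The scaled drift is thus at most
$$Cn^{1/2}\,\frac{m(\|\hat\delta\|)^3}{m(\hat\rho)^2}\le C\,\frac{(sL)^{3/2}\log^2n}{n}\to0.\qquad\square$$

### S.9 Proofs of the Corollaries

A density of bounded variation is bounded and satisfies $|\varphi(\xi)|=O(1/\xi)$. Hence $f\in L^3$ and $\bar\Omega(r)=O(r^2)$. The scaled drift is $O_p(sL/n^{1/2})$, and Corollary 1 follows from Theorem 1(iii).

In Corollary 2, $\Omega(r)\asymp\bar\Omega(r)\asymp r^{2a}$ as $r\to0$. The function $m(r)$ has order $r^{2a}$, $r\log(1/r)$ or $r$, according as $a<1/2$, $a=1/2$ or $a>1/2$. When $m(r)\asymp e_n$, the quantity $n^{1/2}r^{2a}$ therefore has order
$$(sL)^{1/2},\qquad\frac{(sL)^{1/2}}{\log(1/e_n)},\qquad n^{1/2}(sL/n)^a,$$
respectively. It tends to zero if $sL/q_n\to0$, and to infinity if $sL/q_n\to\infty$. Theorem 1 and Lemmas 2 and 4 complete the proof. $\square$

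## References

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* 39.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Cai, L., Guo, X., Lian, H. and Zhu, L. (2025). Statistical inference for high-dimensional convoluted rank regression. *J. Amer. Statist. Assoc.*

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.

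Fan, J., Ma, C. and Wang, K. (2020). Comment on "A tuning-free robust and efficient approach to high-dimensional regression". *J. Amer. Statist. Assoc.* 115.

Heiler, S. and Willers, R. (1988). Asymptotic normality of R-estimates in the linear model. *Statistics* 19.

Hettmansperger, T. P. and McKean, J. W. (2010). *Robust Nonparametric Statistical Methods*, 2nd ed. CRC Press.

Hodges, J. L. and Lehmann, E. L. (1962). Rank methods for combination of independent experiments in analysis of variance. *Ann. Math. Statist.* 33.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Jurečková, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. *Ann. Math. Statist.* 40.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26.

Machado, J. A. F. and Santos Silva, J. M. C. (2005). Quantiles for counts. *J. Amer. Statist. Assoc.* 100.

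Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proc. ICML*.

Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory* 59.

Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. *J. Amer. Statist. Assoc.* 115.

Zhang, Y., Yang, S., Wu, Y. and Wang, L. (2024). Robust inference for high-dimensional linear models with heavy-tailed errors via partial Gini covariance. arXiv:2411.12578.

Zhou, L., Wang, B. and Zou, H. (2024). Sparse convoluted rank regression in high dimensions. *J. Amer. Statist. Assoc.* 119.
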